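# Offline Constrained Reinforcement Learning under Unknown Data Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline constrained reinforcement learning involve two numbers that a practitioner rarely has: the concentrability coefficient $C^*$ of an optimal policy and the Slater margin $\varphi$. Without constraints, pessimism adapts to $C^*$ at essentially no cost. We show that a single constraint makes the cost polynomial, and we determine it exactly. With general function approximation, a learner that knows neither number can have sample complexity $\widetilde O((C^*)^\alpha\varphi^{-\beta}\epsilon^{-p})$ if and only if $(\alpha-1)(\beta+p-2)\ge2$. If $\varphi$ is known, or if the data cover a Slater policy, the condition becomes $\alpha(\beta+p-2)\ge p$. One family of oracle-efficient primal-dual algorithms attains all these rates, including $\widetilde O(((C^*)^2+\varphi^{-2})\epsilon^{-2})$ with neither number as input. The family is also complete: every learner is matched, up to constants and at all $(C^*,\varphi)$ simultaneously, by one of its members.

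## 1 Introduction

In offline constrained reinforcement learning (RL), logged transitions are used to find a policy that nearly maximizes one return while nearly meeting thresholds on several others. Ko, Tewari and Hong [9] gave an oracle-efficient algorithm, PDOCRL, that needs the data to cover only an optimal policy. At a fixed discount factor its sample complexity is $\widetilde O((C^*)^2\varphi^{-2}\epsilon^{-2})$.

Both $C^*$ and $\varphi$ are inputs to PDOCRL. The first bounds its density ratios, and the second bounds its multipliers. Under partial coverage neither can be read off the data, since $C^*$ depends on which policy is optimal and the margin may be attained only by a policy that the data never visit. The experiments in [9] clip the ratios at 10 and set $\varphi=1$.

In unconstrained RL such inputs can be removed, because pessimistic algorithms attain error of order $\sqrt{C^*/n}$ without being told $C^*$ [13, 15]. We therefore ask:

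> *Can a constrained learner also adapt to the coverage of its data, and if not, what exactly does it lose by not knowing $C^*$ or $\varphi$?*

It cannot adapt for free, and Table 1 gives the exact loss.

**Table 1.** Attainable sample complexities $\widetilde O((C^*)^\alpha\varphi^{-\beta}\epsilon^{-p})$, for $\alpha\ge1$, $\beta\ge0$, $p\ge2$ (Theorem 5).

| Side information | Attainable if and only if | Examples on the boundary |
|---|---|---|
| $C^*$ is known | always | $C^*\epsilon^{-2}$ |
| $\varphi$ is known, or a Slater policy is covered with coefficient $C^*$, or both | $\alpha(\beta+p-2)\ge p$ | $C^*\varphi^{-2}\epsilon^{-2}$, $\ (C^*)^2\varphi^{-1}\epsilon^{-2}$ |
| None | $(\alpha-1)(\beta+p-2)\ge2$ | $(C^*)^2\varphi^{-2}\epsilon^{-2}$, $\ (C^*)^2\epsilon^{-4}$ |

The table has three consequences.

- Slater's condition is unnecessary when $C^*$ is known, but the margin must enter every bound of order $\epsilon^{-2}$ when it is not. For near-feasible policies, dependence on $\varphi$ is a cost of unknown coverage.
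- Without side information, linear dependence on $C^*$ is impossible, whatever powers of $1/\varphi$ and $1/\epsilon$ are allowed.
- The rate of PDOCRL lies exactly on the boundary for learners that receive neither of its inputs. We attain it without them, and replace the product $(C^*)^2\varphi^{-2}$ by the sum $(C^*)^2+\varphi^{-2}$.

Our algorithm solves the problem at several clipping levels and selects one level by a penalty. Theorem 6 shows that this loses nothing: the worst-case guarantees of any learner, polynomial or not, are reproduced by some penalty.

### 1.1 Related work

**Offline constrained RL.** The closest works are [9] and Chen, Zhang and Wen [4]. The latter treat tabular problems in which a known margin is attained by a covered policy. They obtain exact feasibility from $\widetilde O(C^*\varphi^{-2}\epsilon^{-2})$ samples, give a variant for unknown $C^*$, and prove a lower bound of order $C^*\epsilon^{-2}$, suppressing size and horizon factors. Their upper bound corresponds to one point of our second row. Other primal-dual methods with function approximation include [7, 18]. Slater-free guarantees are also known in online optimization [17]. We are not aware of an earlier lower bound that separates the rows of Table 1.

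**Costs of adaptation.** Setting an easy instance against a hard one is the method of Lepski [10] and Brown and Low [2]. Hadiji [6] characterizes the adaptive rates of continuum-armed bandits. Carmon and Hinder [3] show that two unknown parameters have a polynomial cost in stochastic convex optimization, while either one alone is nearly free. Here unknown coverage alone has a polynomial cost, and the cause is the constraint.

**Algorithmic ingredients.** We use the Lagrangian of [5, 9] and the oracles of [9]. Minimizing over critics to bound a value from below follows Jiang and Huang [8]. Switching between the objective and a violated constraint goes back to Polyak [12] and is used in RL in [16]. Relaxing constraints by a class-dependent tolerance, then selecting a class by a penalty, follows Scott and Nowak [14]. Our contributions are the lower bound, the analysis of how the penalty's growth controls violation, and the resulting characterizations.

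## 2 Preliminaries

**Notations.** We write $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$ and $\operatorname{co}$ for the convex hull. Logarithms are natural unless a base is shown.

### 2.1 Constrained reinforcement learning

A constrained Markov decision process (CMDP) has finite state and action spaces, a kernel $P$, a start state $s_0$ and a discount factor $\gamma$. Its rewards $r_0,\dots,r_I$ and thresholds $\tau_1,\dots,\tau_I$ take values in $[0,1]$. Put $H=1/(1-\gamma)$.

Let $\mu^\pi$ be the normalized occupancy measure of $\pi$, and let $d^\pi$ be its state marginal. We use normalized returns $J_i(\pi)=\langle\mu^\pi,r_i\rangle\in[0,1]$. Mixtures and history-dependent policies have the same occupancy measures as stationary policies [1].

A policy has *margin* $\varphi$ if $J_i(\pi)\ge\tau_i+\varphi$ for all $i\ge1$. It is *feasible* if it has margin $0$. We assume that a feasible policy exists and, except in Section 3.5, that $I\ge1$. Let $\varphi^*\in[0,1]$ be the largest margin of any policy. Let $J^*$ be the largest value of $J_0$ over feasible policies, and call a feasible policy that attains it *optimal*. We measure error by
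$$\mathrm{Sub}(\pi)=J^*-J_0(\pi),\qquad \mathrm{Vio}(\pi)=\max_{i\ge1}\,(\tau_i-J_i(\pi))_+ .$$
Both are at most 1.

### 2.2 Offline dataset and concentrability coefficient

The data are $n$ independent triples with $(s_j,a_j)\sim\mu_D$ and $s_j'\sim P(\cdot|s_j,a_j)$. The learner knows everything except $P$ and $\mu_D$. It has finite classes $\Pi$ of stationary policies, $\mathcal W$ of nonnegative weights, and $\mathcal Q$ of $[0,H]$-valued critics. Put $Z=(I+1)|\mathcal W||\Pi||\mathcal Q|$. No bound on the weights is assumed.

**Assumption 1 (All-policy value realizability).** $Q_i^\pi\in\mathcal Q$ for all $\pi\in\Pi$ and $0\le i\le I$, where $Q_i^\pi$ is the unnormalized action-value function for $r_i$.

The version in [9] asks for $Q_0^\pi$ and $Q_0^\pi+(1+1/\varphi)Q_i^\pi$, which builds $\varphi$ into the class. Given $\varphi$, sums or differences of pairs of critics convert either version into the other.

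**Definition 1.** A policy $\pi$ is *$C$-covered* if $\pi\in\Pi$ and $\mu^\pi=w\mu_D$ for some $w\in\mathcal W$ with $w\le C$ on the support of $\mu_D$. We write $C^*\ge1$ for the least $C$ such that some optimal policy is $C$-covered, and assume it is finite.

Our upper bounds hold for every $\gamma$. We do not optimize the horizon factor, so the matching results fix $\gamma=1/2$.

**Definition 2.** For an integer $M\ge2$, let $\mathfrak I(C,\varphi)$ be the family of instances with $\gamma=1/2$ and $Z\le M^{10}$ that satisfy Assumption 1, $C^*\le C$ and $\varphi^*\ge\varphi$. Let $\mathfrak I^{\rm cov}(C,\varphi)$ be the subfamily in which some $C$-covered policy has margin $\varphi$.

A *learner* is any randomized map from the known quantities and the data to a policy. Its output need not lie in $\Pi$ or be stationary.

## 3 Main results for offline constrained RL

### 3.1 A conflict between reward and feasibility

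Suppose a poorly covered policy has high reward and appears to sit on the constraint boundary. If it is feasible, then it is optimal, and rejecting it loses reward. If it is slightly infeasible and the margin is small, then a well-covered policy is optimal. In that case $C^*$ is small, so a slight violation far exceeds $\sqrt{C^*/n}$. The data cannot tell these cases apart.

**Theorem 1.** Let $M\ge2$ and $4\le C\le n/\log M$. Set
$$h=\tfrac14\sqrt{C\log M/n},$$
take any $\Delta\in[h,1/2]$, and put $\varphi=h/(8\Delta)$. There are instances
$$\mathcal M_0\in\mathfrak I(4,\varphi),\qquad \mathcal M_1,\dots,\mathcal M_M\in\mathfrak I(C,1/8)$$
that have one constraint and differ only in $P$, such that every learner's output $\widehat\pi$ satisfies at least one of the following:

1. On $\mathcal M_0$, $\mathrm{Vio}(\widehat\pi)\ge h/8$ with probability greater than $1/4$.
2. On some $\mathcal M_k$ with $k\ge1$, $\mathrm{Sub}(\widehat\pi)\ge\Delta/8$ with probability greater than $1/4$.

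The same conclusion holds for a second collection, with $\mathcal M_0\in\mathfrak I^{\rm cov}(4,\varphi)$, $\mathcal M_k\in\mathfrak I^{\rm cov}(C,\varphi)$ and $\varphi^*=\varphi$ throughout.

The proof is in Appendix A. The instances share $\mu_D$, so knowing the data distribution does not help.

Taking $\Delta=h$ recovers the usual lower bound $\sqrt{C\log M/n}$. Taking $M=2$, $C=\sqrt n$ and $\Delta=1/2$ shows that, already with seven states, every learner exceeds $\sqrt{C^*/n}$ by a factor $\Omega(n^{1/4})$ on some instance.

### 3.2 Lagrangian estimation and a primal-dual subroutine

Fix $\delta\in(0,1)$ and $\iota\ge\log(3Z\log_2(2n)/\delta)$. Define
$$\varepsilon_c=8H\sqrt{c\iota/n},\qquad \mathcal W_c=\{\min(w,c):w\in\mathcal W\}.$$
A *level* is a number $c\in\{1,4,16,\dots\}$ with $\varepsilon_c\le1$. With $\widehat m(w)=\frac1n\sum_jw(s_j,a_j)$, let
$$\widehat L_i(w,\pi;Q)=(1-\gamma)Q(s_0,\pi)+\frac1n\sum_{j=1}^nw(s_j,a_j)\big[r_i(s_j,a_j)+\gamma Q(s_j',\pi)-Q(s_j,a_j)\big],$$
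$$\underline L_{c,i}(w,\pi;Q)=\widehat L_i(w,\pi;Q)-\frac{\varepsilon_c}{8}\big(1+\widehat m(w)\big).$$
The correction is affine in $w$, so the three kinds of oracle in [9] apply. These are online linear optimization (OLO), here over the clipped class, no-regret policy optimization (PO), and linear minimization over $\mathcal Q$.

> **Algorithm 1** (at level $c$). For $t=1,\dots,T$:
>
> 1. Receive $w_t\in\operatorname{co}\mathcal W_c$ from OLO and $\pi_t\in\Pi$ from PO.
> 2. Compute $\ell_{t,i}=\min_{Q\in\mathcal Q}\underline L_{c,i}(w_t,\pi_t;Q)$ for $i=0,\dots,I$.
> 3. If $\ell_{t,i}<\tau_i-\varepsilon_c$ for some $i\ge1$, let $i_t$ be such an index. Otherwise set $i_t=0$ and *accept* the round.
> 4. Let $Q_t$ attain $\ell_{t,i_t}$. Send $Q_t$ to PO and $f_t=\underline L_{c,i_t}(\cdot,\pi_t;Q_t)$ to OLO.
>
> Return $(\pi^{(c)},u_c)=(\pi_t,\ell_{t,0})$ for the accepted round with the largest $\ell_{t,0}$. Fail if no round is accepted.

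We take $T$ large enough that the oracles guarantee, for all $w\in\mathcal W_c$ and $\pi\in\Pi$,
$$\frac1T\sum_t\big[f_t(w)-f_t(w_t)\big]\le\frac{\varepsilon_c}8,\qquad \frac1T\sum_t\mathbb E_{s\sim d^\pi}\big[Q_t(s,\pi)-Q_t(s,\pi_t)\big]\le\frac{\varepsilon_c}8.\tag{1}$$
If their average regret is $O(T^{-1/2})$, then $T$ is polynomial in $n$.

The existence of a PO oracle restricts $\Pi$ (see [11]), and we use the oracles only for computational efficiency. **All statistical claims also hold without oracles**, by letting $(w_t,\pi_t)$ enumerate $\mathcal W_c\times\Pi$.

The *margin variant* of Algorithm 1 instead chooses $i_t\in\arg\min_{i\ge1}(\ell_{t,i}-\tau_i)$. It returns $m_c=\max_t\min_{i\ge1}(\ell_{t,i}-\tau_i)$.

**Lemma 2.** Under Assumption 1, with probability at least $1-\delta$, the following hold at every level $c$.

1. If Algorithm 1 does not fail, then $J_0(\pi^{(c)})\ge u_c$ and $\mathrm{Vio}(\pi^{(c)})\le\varepsilon_c$.
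2. If a feasible policy $\pi$ is $c$-covered, then Algorithm 1 does not fail and $u_c\ge J_0(\pi)-\varepsilon_c$.
3. We have $m_c\le\varphi^*$. If a $c$-covered policy has margin $\varphi$, then $m_c\ge\varphi-\varepsilon_c$.

A learner that knows $C^*$ can therefore run one level and obtain error $O(H\sqrt{C^*\iota/n})$ without Slater's condition.

### 3.3 Selecting the level

A *schedule* is a nondecreasing function $\rho$ from the levels to $[0,\infty)$.

> **Algorithm 2** (with schedule $\rho$). Run Algorithm 1 at every level. Among the levels that do not fail, choose
> $$\widehat c\in\arg\max_c\ \{u_c-\rho(c)\varepsilon_c\}$$
> and return $\widehat\pi=\pi^{(\widehat c)}$. If there is no such level, return any policy in $\Pi$.

The output is a single stationary policy. The number $\rho(c)$ is the charge per unit of possible violation, so a constant schedule plays the role of the dual bound in PDOCRL. Letting it grow with $c$ removes the need to know $\varphi$.

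**Theorem 3.** Let $C\ge C^*$, let $c^*$ be the least power of 4 that is at least $C$, and suppose $\varepsilon_{c^*}\le1$. On the event of Lemma 2, every schedule, even a data-dependent one, gives
$$\mathrm{Sub}(\widehat\pi)\le(1+\rho(c^*))\,\varepsilon_{c^*},\qquad \mathrm{Vio}(\widehat\pi)\le\varepsilon_{\widehat c},$$
and
$$\widehat c\le c^*\quad\text{or}\quad\rho(\widehat c)\le\frac3{\max\{\varphi^*,\varepsilon_{\widehat c}\}}.\tag{2}$$

**Corollary 4.** Under Assumption 1, the schedule $\rho(c)=4\sqrt c$ gives, with probability at least $1-\delta$,
$$\mathrm{Sub}(\widehat\pi)\le20\,C^*\varepsilon_1,\qquad \mathrm{Vio}(\widehat\pi)\le2\sqrt{C^*}\,\varepsilon_1+\min\Big\{\frac{\varepsilon_1}{\varphi^*},\sqrt{\varepsilon_1}\Big\},$$
where $\varepsilon_1=8H\sqrt{\iota/n}$.

Thus $\widetilde O\big(H^2((C^*)^2+\max\{\varphi^*,\epsilon\}^{-2})\,\epsilon^{-2}\big)$ samples suffice for accuracy $\epsilon$, even when $\varphi^*=0$. Appendix B proves Lemma 2, Theorem 3 and Corollary 4.

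### 3.4 The exact cost of adaptation

Call $(\alpha,\beta,p)$ *attainable* if there are a learner and a constant $K$ with the following property. For all $M,n\ge2$, $C\ge4$, $\varphi\in(0,1/8]$ and $\epsilon\in(0,1]$ such that
$$n\ge K\,C^\alpha\varphi^{-\beta}\epsilon^{-p}\log^K(Mn),$$
the learner achieves $\max\{\mathrm{Sub},\mathrm{Vio}\}\le\epsilon$ with probability at least $3/4$ on every instance in $\mathfrak I(C,\varphi)$.

As in [9], the learner receives a dataset and no target accuracy. This matters. A learner given $\epsilon$ could run the largest level with $\varepsilon_c\le\epsilon$, so a target accuracy amounts to a guess of $C^*$.

**Theorem 5.** Let $\alpha\ge1$, $\beta\ge0$ and $p\ge2$.

1. If the learner is given $C$, then $(\alpha,\beta,p)$ is attainable.
2. Suppose the learner is given $\varphi$, or $\mathfrak I$ is replaced by $\mathfrak I^{\rm cov}$, or both. Then $(\alpha,\beta,p)$ is attainable if and only if $\alpha(\beta+p-2)\ge p$.
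3. With no side information, $(\alpha,\beta,p)$ is attainable if and only if $(\alpha-1)(\beta+p-2)\ge2$.

The next result goes beyond polynomial rates and keeps the two errors separate. Fix $n$ and $M$. For a learner $\mathsf A$, define
$$S_{\mathsf A}(C,\varphi)=\inf\big\{x\ge0:\ \mathbb P(\mathrm{Sub}(\widehat\pi)>x)\le\tfrac14\text{ on every instance in }\mathfrak I(C,\varphi)\big\}.$$
Define $V_{\mathsf A}$ in the same way from $\mathrm{Vio}$. Write $S_\rho$ and $V_\rho$ for these functions when the learner is Algorithm 2 with schedule $\rho$, and put $\sigma_C=\sqrt{C\log M/n}$.

**Theorem 6 (Completeness).** There is an absolute constant $K$ such that the following holds. Let $n\ge2$, $M\ge\log_2(2n)$ and $\iota=15\log M$. For every learner $\mathsf A$ there is one schedule $\rho$ such that, for all $4\le C\le n/\log M$ and $0\le\varphi\le1/8$,
$$S_\rho(C,\varphi)\le K\big(S_{\mathsf A}(C,\varphi)+\sigma_C\big),\qquad V_\rho(C,\varphi)\le K\big(V_{\mathsf A}(C,\varphi)+\sigma_C\big).$$
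Moreover, $\sigma_C\le32\max\{S_{\mathsf A}(C,\varphi),V_{\mathsf A}(C,\varphi)\}$.

In particular, the larger of the two errors is matched up to a constant factor. The learner $\mathsf A$ may be computationally unbounded, and it may have any guesses of $C^*$, $\varphi$ or $\epsilon$ built in. Appendices C and D prove the two theorems.

### 3.5 Comparison with offline unconstrained RL

When $I=0$, every round is accepted and we may take $\rho=0$. Parts 1 and 2 of Lemma 2 then give
$$J_0(\widehat\pi)\ge J_0(\pi)-16H\sqrt{C\iota/n}$$
simultaneously for every $C$ and every $C$-covered policy $\pi$. The same algorithm thus recovers the familiar adaptivity of pessimism, and the losses in Table 1 are due to the constraint.

## 4 Conclusion

We determined what an offline constrained learner loses when it does not know the coverage of its data or its Slater margin. The loss is polynomial, and penalized selection among clipping levels attains every possible worst-case tradeoff. Our bounds match in the coverage, the margin, the sample size and the size of the classes. Their optimal dependence on the horizon is not addressed here.

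## Appendix A. Proof of Theorem 1

The hypotheses give $h\le1/4$ and $\varphi\le1/8$.

**The CMDPs.** The states are $s_0$, the *contexts* $x\in\{-1,1\}^M$, and two absorbing states $g_0,g_1$. The actions are $\mathsf d$ (default), $\mathsf f$ (fallback), $+1$ and $-1$.

Every action at $s_0$ leads to a uniformly random context. From $(x,a)$ the next state is $g_1$ with probability $\theta(x,a)$, and $g_0$ otherwise. Let $r_1$ be the indicator of $g_1$, and let $\tau_1=1/8$. The reward $r_0$ vanishes outside the contexts. At a context $x$, set:

| Action $a$ | $r_0(x,a)$ | $\theta(x,a)$ in $\mathcal M_0$ | $\theta(x,a)$ in $\mathcal M_k$, $k\ge1$ |
|---|---|---|---|
| $\mathsf d$ | $1/2$ | $1/2$ | $1/2$ |
| $\pm1$ | $1/2+\Delta$ | $1/2-h$ | $1/2-h+h\,a\,x_k$ |
| $\mathsf f$ | $0$ | $1/2+4\varphi$ | $1$ in the first collection, $1/2+4\varphi$ in the second |

Let $\pi_{\mathsf d}$, $\pi_{\mathsf f}$ and $\pi_k$ play $\mathsf d$, $\mathsf f$ and $x_k$ respectively at context $x$. All of them play $\mathsf d$ elsewhere.

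**Values.** For any policy, the law of the state-action pair $(x,a)$ at time 1 is the same in every instance. Since $\gamma=1/2$, we have $J_0=\frac14\mathbb E\,r_0(x,a)$ and $J_1=\frac14\mathbb E\,\theta(x,a)$. Define
$$G(\pi)=\mathbb P(a\in\{\pm1\})-\frac{\mathbb P(a=\mathsf f)}{2\Delta}\le1 .$$
Using $4\varphi=h/(2\Delta)$, we get
$$J_0=\frac18+\frac{\Delta G}4\ \text{ in every instance},\qquad J_1=\frac18-\frac{hG}4\ \text{ in }\mathcal M_0.$$

In $\mathcal M_0$, feasibility means $G\le0$, so $\pi_{\mathsf d}$ is optimal. In $\mathcal M_k$, the policy $\pi_k$ has $J_1=1/8$ and $G=1$, so it is optimal. Therefore
$$G\ge\tfrac12\ \Rightarrow\ \mathrm{Vio}\ge h/8\text{ in }\mathcal M_0,\qquad G<\tfrac12\ \Rightarrow\ \mathrm{Sub}\ge\Delta/8\text{ in }\mathcal M_1,\dots,\mathcal M_M.\tag{3}$$
The policy $\pi_{\mathsf f}$ maximizes $J_1$ in every instance. Hence $\varphi^*=1/8$ in $\mathcal M_1,\dots,\mathcal M_M$ of the first collection, and $\varphi^*=\varphi$ in all other cases.

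**Data.** Let $U$ be uniform on the pairs $(x,\pm1)$. Put $q=1/(2C)$ and
$$\mu_D=(1-q)\nu+qU.$$
Here $\nu=\mu^{\pi_{\mathsf d}}$ in the first collection, and $\nu=\frac12(\mu^{\pi_{\mathsf d}}+\mu^{\pi_{\mathsf f}})$ in the second. Within each collection, $\nu$ does not depend on the instance.

The density ratio of $\pi_{\mathsf d}$ is at most $2/(1-q)\le4$. In the second collection the same holds for $\pi_{\mathsf f}$. In $\mathcal M_k$, the occupancy measure of $\pi_k$ agrees with that of $\pi_{\mathsf d}$ outside the contexts. At $(x,x_k)$ its ratio is $(1/4)/(q/2)=C$.

**Classes.** Let $\Pi$ consist of the $M+2$ named policies, and let $\mathcal W$ consist of the ratios just listed. Let $\mathcal Q$ contain both action-value functions of each policy in $\Pi$ in each instance of the collection. Then Assumption 1 holds, and
$$Z\le4(M+1)(M+2)^3\le48M^4\le M^{10}.$$
So the instances belong to the stated families.

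**Indistinguishability.** Put $\theta_0=1/2-h$, so that $\theta_0(1-\theta_0)\ge3/16$. On the support of $\mu_D$, the instances differ only at the pairs $(x,\pm1)$. The one-sample likelihood ratio of $\mathcal M_k$ to $\mathcal M_0$ equals
$$\Lambda_k=1+h\,a\,x_k\,\frac{\mathbf 1\{s'=g_1\}-\theta_0}{\theta_0(1-\theta_0)}$$
at those pairs, and equals 1 elsewhere. The coordinates of $x$ are independent uniform signs, so
$$\mathbb E_0[\Lambda_k\Lambda_l]=1+\mathbf 1\{k=l\}\,\xi,\qquad \xi=\frac{qh^2}{\theta_0(1-\theta_0)}\le\frac{\log M}{6n}.$$

Let $\mathbb P_k$ be the joint law of the data and the learner's randomness in $\mathcal M_k$, and let $\overline{\mathbb P}=\frac1M\sum_{k\ge1}\mathbb P_k$. Then
$$\chi^2(\overline{\mathbb P}\,\|\,\mathbb P_0)=\frac{(1+\xi)^n-1}{M}\le M^{-5/6}<1.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<\frac12$. It follows that
$$\mathbb P_0\big(G(\widehat\pi)\ge\tfrac12\big)+\overline{\mathbb P}\big(G(\widehat\pi)<\tfrac12\big)>\tfrac12.$$
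One of the two terms exceeds $1/4$, and (3) completes the proof. ∎

## Appendix B. Analysis of the algorithms

### B.1 Proof of Lemma 2

**Identities.** For fixed arguments, let $L_i=\mathbb E\widehat L_i$. The Bellman equation gives, for every $w$,
$$L_i(w,\pi;Q_i^\pi)=J_i(\pi).\tag{4}$$
If $w\mu_D=\mu^\pi$, the flow equation $d^\pi=(1-\gamma)\delta_{s_0}+\gamma P^\top\mu^\pi$ gives, for every $\pi'$ and $Q$,
$$L_i(w,\pi';Q)=J_i(\pi)-\mathbb E_{s\sim d^\pi}[Q(s,\pi)-Q(s,\pi')].\tag{5}$$

**Concentration.** Fix a level $c$ and $w\in\mathcal W_c$. Write $w_j=w(s_j,a_j)$ and $\eta=\sqrt{c\iota/n}\le1/8$. Let $D_j\in[-1,1]$ be a fixed function of the $j$th sample, and put $Y_j=\eta w_jD_j/c$. Then $|Y_j|\le1/8$ and $Y_j^2\le\iota w_j/n$.

Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have
$$\mathbb E\exp\Big(\sum_j(Y_j-\mathbb EY_j-Y_j^2)\Big)\le1.$$
By Markov's inequality, $\sum_j(Y_j-\mathbb EY_j)\le\iota(1+\widehat m(w))$ except with probability $e^{-\iota}$. Equivalently,
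$$\frac1n\sum_jw_jD_j-\mathbb E[w_1D_1]\le\eta\,(1+\widehat m(w)).$$

Apply this with $D_j=1$, and with
$$D_j=\pm\big[r_i(s_j,a_j)+\gamma Q(s_j',\pi)-Q(s_j,a_j)\big]/H$$
for all $i$, $\pi\in\Pi$ and $Q\in\mathcal Q$. There are at most $3Z$ events per level and at most $\log_2(2n)$ levels. All of them therefore hold with probability at least $1-\delta$. We work on this event, on which
$$|\widehat L_i-L_i|\le\tfrac{\varepsilon_c}8\,(1+\widehat m(w)).$$

This has two consequences. First, $\underline L_{c,i}\le L_i$ on $\mathcal W_c$. Both sides are affine in $w$, so the inequality extends to $\operatorname{co}\mathcal W_c$. With Assumption 1 and (4), it gives
$$\ell_{t,i}\le J_i(\pi_t)\quad\text{for all }t,i.\tag{6}$$
Second, let $w\in\mathcal W_c$ have $\mathbb E_{\mu_D}w=1$. The case $D_j=1$ gives $\widehat m(w)\le(1+\eta)/(1-\eta)\le2$, and so
$$\underline L_{c,i}(w,\pi';Q)\ge L_i(w,\pi';Q)-\tfrac34\varepsilon_c\quad\text{for all }i,\ \pi'\in\Pi,\ Q\in\mathcal Q.\tag{7}$$

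**Regret of the players.** Let $\pi$ be $c$-covered. We claim that, however the indices $i_t$ are chosen, some round satisfies
$$\ell_{t,i_t}\ge J_{i_t}(\pi)-\varepsilon_c.\tag{8}$$
Clipping at $c$ does not change the weight of $\pi$ on the support of $\mu_D$. Hence some $w\in\mathcal W_c$ has $w\mu_D=\mu^\pi$.

Under enumeration, the round with $(w_t,\pi_t)=(w,\pi)$ satisfies (8), by (7) and (5). With oracles,
$$\begin{aligned}\frac1T\sum_t\ell_{t,i_t}=\frac1T\sum_tf_t(w_t)&\ge\frac1T\sum_tf_t(w)-\frac{\varepsilon_c}8\\&\ge\frac1T\sum_tL_{i_t}(w,\pi_t;Q_t)-\frac{7\varepsilon_c}8\\&\ge\frac1T\sum_tJ_{i_t}(\pi)-\varepsilon_c .\end{aligned}$$
The three inequalities use the first part of (1), then (7), then (5) with the second part of (1). This proves the claim.

**Conclusion.** Part 1 follows from (6) and the acceptance rule.

For part 2, take a round satisfying (8). If $i_t\ge1$, feasibility of $\pi$ gives $\ell_{t,i_t}\ge\tau_{i_t}-\varepsilon_c$, contrary to the choice of $i_t$. So the round is accepted, and $u_c\ge\ell_{t,0}\ge J_0(\pi)-\varepsilon_c$.

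For part 3, inequality (6) gives $m_c\le\varphi^*$. If $\pi$ has margin $\varphi$, a round satisfying (8) has
$$\min_{i\ge1}(\ell_{t,i}-\tau_i)=\ell_{t,i_t}-\tau_{i_t}\ge\varphi-\varepsilon_c.\qquad∎$$

### B.2 Proof of Theorem 3

By Lemma 2, level $c^*$ does not fail and $u_{c^*}\ge J^*-\varepsilon_{c^*}$. Put $v=\varepsilon_{\widehat c}$, so that $\mathrm{Vio}(\widehat\pi)\le v$. The choice of $\widehat c$ gives
$$J_0(\widehat\pi)\ge u_{\widehat c}\ge J^*-(1+\rho(c^*))\varepsilon_{c^*}+\rho(\widehat c)\,v.\tag{9}$$
Dropping the last term proves the bound on $\mathrm{Sub}$.

Now mix $\widehat\pi$ with a policy of margin $\varphi^*$, giving the latter weight $\lambda=v/(v+\varphi^*)$. The mixture is feasible because $\lambda\varphi^*=(1-\lambda)v$. Hence
$$J^*\ge(1-\lambda)J_0(\widehat\pi)\ge J_0(\widehat\pi)-\frac v{v+\varphi^*}.\tag{10}$$

If $\widehat c>c^*$, then $\varepsilon_{c^*}\le v/2$ and $\rho(c^*)\le\rho(\widehat c)$. Combining (9) and (10) gives $(\rho(\widehat c)-1)v/2\le v/(v+\varphi^*)$. Since $v$ and $\varphi^*$ are at most 1,
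$$\rho(\widehat c)\le1+\frac2{v+\varphi^*}\le\frac3{\max\{\varphi^*,v\}}.\qquad∎$$

### B.3 Proof of Corollary 4

Take $C=C^*$, so that $c^*<4C^*$. If $\varepsilon_{c^*}>1$, both claimed bounds exceed 1. Otherwise Theorem 3 gives
$$\mathrm{Sub}(\widehat\pi)\le5c^*\varepsilon_1\le20C^*\varepsilon_1.$$
If $\widehat c\le c^*$, then $\mathrm{Vio}(\widehat\pi)\le2\sqrt{C^*}\varepsilon_1$. If not, put $v=\varepsilon_{\widehat c}=\sqrt{\widehat c}\,\varepsilon_1$. Then (2) gives $v\max\{\varphi^*,v\}\le\varepsilon_1$, so $v\le\min\{\varepsilon_1/\varphi^*,\sqrt{\varepsilon_1}\}$. ∎

## Appendix C. Proof of Theorem 5

### C.1 Sufficiency

Take $\delta=1/4$ and the smallest permitted $\iota$, and work on the event of Lemma 2. Put $N=\varepsilon_1^{-2}$, so that $\varepsilon_c=\sqrt{c/N}$. Let $c^*<4C$ be as in Theorem 3. For a large enough $K$ depending only on $\alpha$, the sample-size condition implies
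$$N\ge100\,(c^*)^\alpha\varphi^{-\beta}\epsilon^{-p}.\tag{11}$$
In particular, $\varepsilon_{c^*}\le\epsilon/10$.

**Part 1.** Run Algorithm 1 at level $c^*$ and apply Lemma 2.

**Part 2.** We may assume $\beta\le2$. Indeed, $\beta=2$ always satisfies the condition, and increasing $\beta$ weakens the guarantee.

If $\varphi$ is given, set $\widetilde\varphi=\max\{\varepsilon_1,\varphi\}$. Otherwise the instance is in $\mathfrak I^{\rm cov}(C,\varphi)$, and we set $\widetilde\varphi=\max\{\varepsilon_1,\max_cm_c\}$. Using Lemma 2 in the second case, we have in both cases
$$\varepsilon_1\le\widetilde\varphi\le\max\{\varepsilon_1,\varphi^*\}\le1,\qquad\widetilde\varphi\ge\varphi-\varepsilon_{c^*}.\tag{12}$$
Use the schedule
$$\rho(c)=\begin{cases}0&\text{if }N\varepsilon_c^p\le\widetilde\varphi^{-\beta},\\ 4/\widetilde\varphi&\text{otherwise.}\end{cases}$$

*Violation.* If $\widehat c\le c^*$, the violation is at most $\epsilon$. Otherwise (2) and (12) give $\rho(\widehat c)\le3/\widetilde\varphi$, so $\rho(\widehat c)=0$. By (12),
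$$\varphi\le\widetilde\varphi+\sqrt{c^*}\varepsilon_1\le2\sqrt{c^*}\,\widetilde\varphi.$$
Since $\beta\le2$, it follows from (11) that
$$\varepsilon_{\widehat c}^p\le\widetilde\varphi^{-\beta}/N\le4c^*\varphi^{-\beta}/N\le\epsilon^p.$$

*Suboptimality.* If $\rho(c^*)=0$, the suboptimality is at most $\varepsilon_{c^*}\le\epsilon$. Otherwise write $c=c^*$ and $\psi=\max\{\varphi,\widetilde\varphi\}\le1$. Then $N\varepsilon_c^p>\psi^{-\beta}$, which is equivalent to $c^p>N^{p-2}\psi^{-2\beta}$. Also $N\ge c^\alpha\psi^{-\beta}$ by (11). Together these give
$$c^{\,p-\alpha(p-2)}>\psi^{-\beta p}.$$

The hypothesis says that $p-\alpha(p-2)\le\alpha\beta$, so $c^{\alpha\beta}>\psi^{-\beta p}$. This forces $\beta>0$ and $c>\psi^{-p/\alpha}$. The hypothesis also says that $p-p/\alpha\ge2-\beta$, so $c^{\alpha-1}\ge\psi^{-(2-\beta)}$.

Substituting into (11) gives $N\ge100\,c\,\psi^{-2}\epsilon^{-2}$, that is, $\varepsilon_c\le\psi\epsilon/10$. By (12), $\widetilde\varphi\ge\psi-\varepsilon_c\ge0.9\psi$. Theorem 3 now gives $\mathrm{Sub}(\widehat\pi)\le5\varepsilon_c/\widetilde\varphi\le\epsilon$.

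**Part 3.** Use $\rho(c)=4c^{(\alpha-1)/2}$. Theorem 3 and (11) give
$$\mathrm{Sub}(\widehat\pi)\le5(c^*)^{\alpha/2}/\sqrt N\le\epsilon.$$
Suppose that $\varepsilon_{\widehat c}>\epsilon$, and put $\psi=\max\{\varphi,\epsilon\}\le1$. Then $\widehat c>c^*$, so (2) gives $\rho(\widehat c)\le3/\psi$. On the other hand,
$$\widehat c>N\epsilon^2\ge\varphi^{-\beta}\epsilon^{-(p-2)}\ge\psi^{-(\beta+p-2)}.$$
Since $(\alpha-1)(\beta+p-2)\ge2$, this gives $\rho(\widehat c)\ge4/\psi$, a contradiction. Hence $\mathrm{Vio}(\widehat\pi)\le\varepsilon_{\widehat c}\le\epsilon$.

### C.2 Necessity

Put $\beta'=\beta$ for part 2 and $\beta'=0$ for part 3. In both parts the stated condition is equivalent to
$$(\alpha-1)(\beta+p-2)\ge2-\beta'.$$
Suppose it fails. Then there is $z>\beta+p-2\ge0$ with $(\alpha-1)z<2-\beta'$.

Let $n\to\infty$ and put $t=n^{-1/(z+2)}$. Apply Theorem 1 with $M=2$, $C=t^{-z}$ and $\Delta=1/2$. Its hypotheses hold for large $n$, and both $h$ and $\varphi=h/4$ are constant multiples of $t$.

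For part 3, use the first collection, where $\mathcal M_1$ and $\mathcal M_2$ have margin $1/8$. For part 2, use the second collection and give the learner the common value of $\varphi$.

If $(\alpha,\beta,p)$ were attainable, then with probability at least $3/4$ on each instance the learner's errors would be at most
$$\widetilde O\big(t^{(z+2-\beta)/p}\big)=o(t)\ \text{ on }\mathcal M_0,\qquad\widetilde O\big(t^{(z+2-\alpha z-\beta')/p}\big)=o(1)\ \text{ on }\mathcal M_1,\mathcal M_2.$$
For large $n$ these are below $h/8$ and $\Delta/8$ respectively, contradicting Theorem 1. ∎

## Appendix D. Proof of Theorem 6

The choice $\iota=15\log M$ is permitted for $\delta=1/4$, because $12Z\log_2(2n)\le12M^{11}\le M^{15}$. Since $H=2$, we have $\sigma_c\le\varepsilon_c\le62\sigma_c$.

The families $\mathfrak I(C,\varphi)$ are nested, so $S_{\mathsf A}$ and $V_{\mathsf A}$ are nondecreasing in $C$ and nonincreasing in $\varphi$. For $4\le C'\le n/\log M$, $h=\sigma_{C'}/4$ and $\Delta\in[h,1/2]$, Theorem 1 gives
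$$S_{\mathsf A}(C',1/8)\ge\Delta/8\qquad\text{or}\qquad V_{\mathsf A}\big(4,h/(8\Delta)\big)\ge h/8.\tag{13}$$
Taking $C'=C$ and $\Delta=h$ proves the last assertion of the theorem.

**The schedule.** Put $F_1=F_4=\varnothing$. For each level $c\ge16$, put
$$F_c=\{\psi\in[0,1/8]:\ V_{\mathsf A}(4,\psi)<\sigma_c/64\}.$$
Define
$$\rho(c)=\sup_{\psi\in F_c}\frac4{\max\{\psi,\varepsilon_1\}},\qquad\text{with }\sup\varnothing=0.$$
The sets $F_c$ grow with $c$, so $\rho$ is a schedule. It depends only on $\mathsf A$, $n$ and $M$.

Fix an instance in $\mathfrak I(C,\varphi)$, and let $c^*$ be as in Theorem 3. Then $4\le c^*<4C$ and $\varepsilon_{c^*}\le124\sigma_C$. If $\varepsilon_{c^*}>1$, both bounds are trivial. Otherwise we work on the event of Lemma 2, which has probability at least $3/4$.

**Violation.** If $\widehat c\le c^*$, then $\mathrm{Vio}(\widehat\pi)\le124\sigma_C$. If $\widehat c>c^*$, then $\widehat c\ge16$, and (2) gives $\rho(\widehat c)\le3/\max\{\varphi,\varepsilon_1\}$. By the definition of $\rho$, this implies $\varphi\notin F_{\widehat c}$. Therefore
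$$\mathrm{Vio}(\widehat\pi)\le62\sigma_{\widehat c}\le62\cdot64\,V_{\mathsf A}(4,\varphi)\le62\cdot64\,V_{\mathsf A}(C,\varphi).$$

**Suboptimality.** We may assume $S_{\mathsf A}(C,\varphi)<1/16$, since $\mathrm{Sub}\le1$. If $F_{c^*}$ is empty, Theorem 3 gives $\mathrm{Sub}(\widehat\pi)\le124\sigma_C$.

Otherwise $c^*\ge16$. For any $\psi\in F_{c^*}$, apply (13) with
$$C'=c^*/4\in[4,C],\qquad h=\sigma_{c^*}/8,\qquad\Delta=\min\{1/2,\ h/(8\psi)\}\in[h,1/2],$$
where $h/0=\infty$. Since $h/(8\Delta)\ge\psi$,
$$V_{\mathsf A}\big(4,h/(8\Delta)\big)\le V_{\mathsf A}(4,\psi)<h/8.$$
The first alternative in (13) must hold, so
$$S_{\mathsf A}(C,\varphi)\ge S_{\mathsf A}(C',1/8)\ge\Delta/8.$$
Our assumption excludes $\Delta=1/2$. Hence $\psi>0$ and $\sigma_{c^*}/\psi\le512\,S_{\mathsf A}(C,\varphi)$. Taking the supremum over $\psi\in F_{c^*}$ and applying Theorem 3 gives
$$\mathrm{Sub}(\widehat\pi)\le\varepsilon_{c^*}+\rho(c^*)\varepsilon_{c^*}\le124\,\sigma_C+4\cdot62\cdot512\,S_{\mathsf A}(C,\varphi).\qquad∎$$
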